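# A Short Proof of the Estimation Bound for Federated Rényi Fair Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated learning (FL) can enforce group fairness only if the server can estimate a fairness measure from client summaries. Ma et al. [2025] showed that their aggregated Rényi regularizer has estimation error of order $1/\sqrt n$, where $n$ is the total sample size, up to logarithmic factors when the $K$ clients are weighted equally. Their proof uses five lemmas and a separate concentration argument for each of two weighting schemes. We give a proof from two short lemmas that needs only Hoeffding's lemma and the mean value theorem. Its main observation is that a local conditional frequency is sub-Gaussian despite its random denominator, so one Chernoff bound handles every statistic and every choice of weights. The resulting bound is two-sided, is uniform in the dual vector, and uses fewer assumptions. For equal weights, it lowers the logarithmic factor from $\log K$ to $\sqrt{\log K}$, which we show is optimal.

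## 1 INTRODUCTION

In federated learning, clients with different data distributions train a shared model while keeping their samples. To discourage dependence between the model's prediction and a protected attribute, one can penalize their Rényi correlation [Baharlouei et al., 2020]. The FedRényi algorithm of Ma et al. [2025] computes such a penalty from weighted averages of local frequencies. Their main result, Theorem 1, says that this penalty approaches its population counterpart at essentially the centralized rate.

The original proof has several layers. For weights proportional to sample size, it applies Hoeffding's inequality to the pooled data. For equal weights, it applies a multiplicative Chernoff bound on each client, takes a union bound over clients, and applies Hoeffding's inequality conditionally on the resulting event. The errors are then passed through an expansion of a squared ratio, an inequality for fractions, a matrix norm estimate, and a matrix perturbation. This leads us to ask: *does one concentration bound, followed by one derivative estimate, suffice?*

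It does. We bound the moment generating function of each local error. These bounds multiply across independent clients, so we never need an event on which every client is accurate.

**Contributions:**

- We prove the estimation theorem of Ma et al. [2025] for arbitrary weights (Theorem 1). The complete proof is Appendix A.1. It has no case distinction between weightings, no union bound over clients, and no matrix estimates.
- The proof accounts for the random denominators of the conditional frequencies. The original concentration lemmas are stated only for averages with fixed denominators.
- In a separate argument, we show that the factor $\sqrt{\log K}$ remaining for equal weights cannot be removed (Proposition 1).

## 2 RELATED WORK

**Estimating Rényi correlation.** On finite alphabets, Rényi correlation is a singular value of a normalized probability matrix [Witsenhausen, 1975]. Feizi et al. [2017] prove continuity in the underlying distribution and exponential finite-sample bounds for a network version of it. The general plan of concentrating frequencies and then using continuity is standard, and both Ma et al. [2025] and this paper follow it. We know of no proof of the federated theorem other than the original one.

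**Estimating group-conditional rates.** Woodworth et al. [2017] bound the error of group-conditional rates in a centralized sample. The device of conditioning on a group count and comparing it with half its mean is taken from that line of work. In FL, Chu et al. [2021] average local fairness estimates and apply Chebyshev's inequality, and Wen et al. [2026] control local group counts by a union bound over clients. Our Lemma 1 absorbs small counts into the moment generating function, which makes such a union bound unnecessary.

## 3 BACKGROUND AND MOTIVATION

**Notations.** There are $K$ clients, $C$ classes, and $P$ protected groups. Client $k$ holds $n_k$ i.i.d. samples from a law $\mathbb P_k$, independently of the other clients, and $\widehat{\mathbb P}_k$ is its empirical law. Put $n=\sum_k n_k$ and $n_{\min}=\min_k n_k$. The weights $\gamma_k\ge0$ are deterministic and sum to one. As in Ma et al. [2025], the model $\theta$ is fixed. We write $f=f_\theta(X,S)$ for its prediction, where $X$ is the feature vector and $S$ is the protected attribute. Logarithms are natural.

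**Federated Rényi regularizer.** The server forms the $D=CP+C+P$ statistics

$$
\hat j(c,p)=\sum_k\gamma_k\widehat{\mathbb P}_k[f=c\mid S=p],\qquad
\hat r(p)=\sum_k\gamma_k\widehat{\mathbb P}_k[S=p],\qquad
\hat u(c)=\sum_k\gamma_k\widehat{\mathbb P}_k[f=c].
\tag{1}
$$

Let $\widehat Q_\theta$ be the matrix with entries $\hat j(c,p)\sqrt{\hat r(p)/\hat u(c)}$. For $\mathbf v\in\mathbb R^P$ with $\|\mathbf v\|\le1$, the regularizer is

$$
\widehat H(\theta,\mathbf v)=\mathbf v^\top\widehat Q_\theta^\top\widehat Q_\theta\mathbf v
=\sum_{c,p,p'}v_pv_{p'}\,\frac{\hat j(c,p)\,\hat j(c,p')\sqrt{\hat r(p)\,\hat r(p')}}{\hat u(c)}.
\tag{2}
$$

Replacing $\widehat{\mathbb P}_k$ by $\mathbb P_k$ gives the population counterparts $j,r,u,Q_\theta$ and $H$. The statistics (1) are defined exactly when every client has at least one sample from every group. Ma et al. [2025] take this for granted; Remark 2 discusses it.

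**The original theorem.** Ma et al. [2025, Theorem 1] assume that the local probabilities underlying $j$, $r$ and $u$ are of constant order, and that $n_{\min}\asymp n/(K\log K)$. For $\gamma_k=n_k/n$ or $\gamma_k=1/K$, they conclude that $\widehat H-H\le O(1/\sqrt n)$ with probability at least $1-\delta$. For equal weights this notation suppresses a logarithm of $K$, and their proof accordingly ends with $\tilde O(1/\sqrt n)$ in their Eqs. (13)–(14).

We need only part of their assumption on the probabilities.

**Assumption 1.** *(Non-vanishing marginals) There is $a\in(0,1]$ such that $\mathbb P_k[S=p]\ge a$ and $u(c)\ge a$ for all $k,p,c$.*

## 4 ESTIMATION ERROR OF THE FEDERATED RÉNYI REGULARIZER

### 4.1 UPPER BOUND

**Theorem 1.** *(Estimation error for arbitrary weights) Suppose Assumption 1 holds. For $\delta\in(0,1)$, set*

$$
\sigma^2=\sum_{k=1}^K\frac{\gamma_k^2}{n_k},\qquad
\varepsilon=\frac{\sigma}{a}\sqrt{3\log(2D/\delta)}.
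$$

*If $\varepsilon\le a/2$, then with probability at least $1-\delta$, whenever the statistics (1) are defined,*

$$
\sup_{\|\mathbf v\|\le1}\big|\widehat H(\theta,\mathbf v)-H(\theta,\mathbf v)\big|\le\frac{16\,CP}{a^2}\,\varepsilon .
\tag{3}
$$

**Remark 1.** *(Recovering the original theorem)* For $\gamma_k=n_k/n$ we have $\sigma^2=1/n$. For $\gamma_k=1/K$ we have $\sigma^2\le1/(Kn_{\min})$, which is $O(\log K/n)$ under the original size assumption. Since $K\le n$, the condition $\varepsilon\le a/2$ holds in both cases once $n$ exceeds a threshold independent of $K$. Treating $C$, $P$ and the probability lower bounds as constants, the leading terms compare as follows.

| Weights | Ma et al. [2025, Appendix B.1.1] | Theorem 1 |
|---|---|---|
| $n_k/n$ | $\sqrt{\log(2/\delta)/n}$ | $\sqrt{\log(2/\delta)/n}$ |
| $1/K$ | $\sqrt{\log(2K/\delta)\log(4/\delta)/(Kn_{\min})}$ | $\sqrt{\log(2/\delta)/(Kn_{\min})}$ |

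Thus both original rates follow, including their dependence on $\delta$. No lower bound on $j$ is needed, and (3) also covers a vector $\mathbf v$ chosen from the data.

**Remark 2.** *(Empty groups)* The probability that some client has no sample from some group is at most $KPe^{-an_{\min}}$. Hence, under any convention for $0/0$, the bound (3) holds with probability at least $1-\delta-KPe^{-an_{\min}}$. Under the original size assumption, the extra term tends to zero whenever $K\log^2K=o(n)$, and in particular for fixed $K$. Some such qualification is implicit in any version of the theorem: the size assumption alone permits $n_{\min}=1$, and then (1) is never defined for $P\ge2$.

**Remark 3.** *(The population target)* If group proportions differ between clients, $Q_\theta$ need not be the Rényi matrix of the mixture $\sum_k\gamma_k\mathbb P_k$. This reflects the known gap between local and global fairness [Wang et al., 2023]. To estimate the mixture's regularizer, the server should average joint frequencies. The same proof applies to that estimator, as noted at the end of Appendix A.1.

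### 4.2 LOWER BOUND

For equal weights, the original $O(1/\sqrt n)$ cannot hold with a constant independent of $K$. The dependence on $K$ in Remark 1 is the best possible.

**Proposition 1.** *(The factor $\sqrt{\log K}$ is necessary) There are a law of $(f,S)$ on $\{1,2\}^2$ with full support, a unit vector $\mathbf v$, and a constant $\tau>0$ with the following property. For any $K\ge3$, give every client this law, and take*

$$
\gamma_k=1/K,\qquad n_1=\dots=n_{K-1}=m,\qquad n_K=m\lceil K\log K\rceil .
$$

*Then $n/(2K\log K)\le n_{\min}\le n/(K\log K)$, and*

$$
\liminf_{m\to\infty}\ \mathbb P\left[\widehat H(\theta,\mathbf v)-H(\theta,\mathbf v)>\tau\sqrt{\frac{\log K}{2n}}\right]>0.15 .
$$

## 5 CONCLUSION

The FedRényi estimation theorem follows from two facts: local conditional frequencies are sub-Gaussian, and the regularizer is Lipschitz away from zero marginals. Weights and sample sizes enter the bound only through $\sum_k\gamma_k^2/n_k$, which is why the two weighting schemes need no separate treatment. Like the original, the result concerns a fixed model. We have not revisited the convergence or asynchronous results of Ma et al. [2025].

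## References

Sina Baharlouei, Maher Nouiehed, Ahmad Beirami, and Meisam Razaviyayn. Rényi fair inference. In *ICLR*, 2020.

Lingyang Chu, Lanjun Wang, Yanjie Dong, Jian Pei, Zirui Zhou, and Yong Zhang. FedFair: Training fair models in cross-silo federated learning. *arXiv:2109.05662*, 2021.

Soheil Feizi, Ali Makhdoumi, Ken Duffy, Manolis Kellis, and Muriel Médard. Network maximal correlation. *IEEE Transactions on Network Science and Engineering*, 2017. arXiv:1606.04789.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Zhiyong Ma, Yuanjie Shi, Yan Yan, and Jian Chen. Federated Rényi fair inference in federated heterogeneous system. In *UAI*, PMLR 286:2804–2843, 2025.

Ganghua Wang, Ali Payani, Myungjin Lee, and Ramana Kompella. Mitigating group bias in federated learning: Beyond local fairness. *arXiv:2305.09931*, 2023.

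Haifeng Wen, Osvaldo Simeone, and Hong Xing. Efficient federated conformal prediction with group-conditional guarantee. *arXiv:2603.14198*, 2026.

Hans S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28(1):100–113, 1975.

Blake Woodworth, Suriya Gunasekar, Mesrob I. Ohannessian, and Nathan Srebro. Learning non-discriminatory predictors. In *COLT*, pages 1920–1953, 2017.

## A THEORETICAL ANALYSIS

### A.1 PROOF FOR SECTION 4.1

We use Hoeffding's lemma [Hoeffding, 1963] in the following form. If $\bar\xi$ is the average of $N$ independent $[0,1]$-valued random variables, then

$$
\mathbb E\,e^{t(\bar\xi-\mathbb E\bar\xi)}\le e^{t^2/(8N)}\qquad\text{for all }t\in\mathbb R.
\tag{4}
$$

#### A.1.1 Proof of Theorem 1

The theorem rests on two lemmas, proved directly afterwards.

**Lemma 1.** *(Conditional frequencies are sub-Gaussian) Draw $m$ i.i.d. samples with empirical law $\widehat{\mathbb P}$, and let $A,B$ be events with $\mathbb P[B]=\beta>0$. Put $Z=\widehat{\mathbb P}[A\mid B]-\mathbb P[A\mid B]$ if some sample lies in $B$, and $Z=0$ otherwise. Then*

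$$
\mathbb E\,e^{tZ}\le\exp\Big(\frac{3t^2}{4m\beta^2}\Big)\qquad\text{for all }t\in\mathbb R .
$$

**Lemma 2.** *(The regularizer is Lipschitz) Under Assumption 1, if every statistic in (1) is within $\varepsilon\le a/2$ of its population value, then (3) holds.*

*Proof of Theorem 1.* Each statistic in (1) has the form $\sum_k\gamma_k\widehat{\mathbb P}_k[A\mid B]$, where $B$ is either $\{S=p\}$ or the whole space. In both cases $\mathbb P_k[B]\ge a$. Whenever the statistic is defined, its error equals $\Delta=\sum_k\gamma_kZ_k$, where $Z_k$ is the variable of Lemma 1 for client $k$. By independence,

$$
\mathbb E\,e^{t\Delta}=\prod_k\mathbb E\,e^{t\gamma_kZ_k}\le\exp\Big(\frac{3t^2\sigma^2}{4a^2}\Big).
$$

Markov's inequality with $t=\pm2a^2\varepsilon/(3\sigma^2)$ gives

$$
\mathbb P\big[|\Delta|>\varepsilon\big]\le2\exp\Big(-\frac{a^2\varepsilon^2}{3\sigma^2}\Big)=\frac{\delta}{D}.
$$

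Take a union bound over the $D$ statistics and apply Lemma 2. ∎

#### A.1.2 Proof of Lemma 1

Let $N$ be the number of samples in $B$, and put $W=\frac2\beta\big(\frac Nm-\beta\big)$. Given $N$, the variable $Z$ is a centered average of $N$ independent Bernoulli variables, or is zero if $N=0$.

- If $N\ge m\beta/2$, then (4) gives $\mathbb E[e^{tZ}\mid N]\le e^{t^2/(4m\beta)}$.
- If $N<m\beta/2$, then $|W|\ge1$. Since $|Z|\le1$, convexity gives $e^{tZ}\le\cosh t+Z\sinh t$. Hence $\mathbb E[e^{tZ}\mid N]\le\cosh t\le\cosh(tW)$.

Both bounds are at least one, so their product is a bound in either case. Taking expectations and applying (4) to the average $N/m$,

$$
\mathbb E\,e^{tZ}\le e^{t^2/(4m\beta)}\,\mathbb E\cosh(tW)
\le\exp\Big(\frac{t^2}{4m\beta}+\frac{t^2}{2m\beta^2}\Big)
\le\exp\Big(\frac{3t^2}{4m\beta^2}\Big).\qquad ∎
$$

#### A.1.3 Proof of Lemma 2

Put $b=a/2$. Each fraction in (2) is a value of

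$$
\phi(x,x',y,y',z)=\frac{xx'\sqrt{yy'}}{z}.
$$

Since $r(p),u(c)\ge a$ and $\varepsilon\le b$, both the empirical and the population arguments lie in the box $[0,1]^2\times[b,1]^3$. On this box the five partial derivatives of $\phi$ are bounded in absolute value by

$$
b^{-1},\quad b^{-1},\quad \tfrac12b^{-3/2},\quad \tfrac12b^{-3/2},\quad b^{-2},
$$

whose sum is at most $4/b^2=16/a^2$. By the mean value theorem, each fraction differs from its population value by at most $16\varepsilon/a^2$. Finally, $\sum_{c,p,p'}|v_pv_{p'}|=C\|\mathbf v\|_1^2\le CP$. ∎

This completes the proof of Theorem 1.

*The variant in Remark 3.* The mixture's Rényi matrix has entries $\pi(c,p)/\sqrt{u(c)r(p)}$, where $\pi(c,p)=\sum_k\gamma_k\mathbb P_k[f=c,S=p]$. For its plug-in estimator, take $B$ to be the whole space throughout and use $\phi=xx'/(z\sqrt{yy'})$. The absolute partial derivatives now sum to at most $4/b^3$. So (3) holds with right-hand side $32CP\varepsilon/a^3$, and empty local groups play no role.

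### A.2 PROOF FOR SECTION 4.2

*Proof of Proposition 1.* For $K\ge3$ we have $K\log K\le n/m\le2K\log K$. This gives the claim about $n_{\min}=m$, and also

$$
\sigma^2\ge\frac{K-1}{K^2m}\ge\frac{\log K}{2n}.
\tag{5}
$$

For $s\in(0,1)$, let $\pi_s$ be the $2\times2$ probability table with diagonal entries $s/2$ and off-diagonal entries $(1-s)/2$. Give every client the law $\pi=\pi_{3/4}$, and take $\mathbf v=(1,-1)/\sqrt2$.

Let $g$ map a table to its statistics $(j,r,u)$, and let $\Phi$ be the function of these statistics in (2). Then $\widehat H=\Phi\big(\sum_k\gamma_kg(\hat\pi_k)\big)$, where $\hat\pi_k$ is the empirical table of client $k$. The maps $g$ and $\Phi$ are smooth near $\pi$ and $g(\pi)$, respectively. So for fixed $K$ and $m\to\infty$,

$$
\widehat H-H=\sum_k\gamma_k\,\ell(\hat\pi_k-\pi)+o_{\mathbb P}(m^{-1/2}),
$$

where the linear functional $\ell$ is the derivative of $\Phi\circ g$ at $\pi$.

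Let $\tau^2$ be the variance of the coefficient of $\ell$ at a cell drawn from $\pi$. It does not depend on $K$. Direct substitution gives $\Phi(g(\pi_s))=(2s-1)^2$, whose derivative at $s=3/4$ is nonzero. Since every $\pi_s$ has total mass one, the coefficients of $\ell$ are not all equal. As $\pi$ has full support, $\tau>0$.

The clients are independent and $\sigma\sqrt m$ does not depend on $m$. The central limit theorem therefore shows that $(\widehat H-H)/(\tau\sigma)$ converges in distribution to a standard normal variable $G$. By (5), the lower limit in the proposition is at least $\mathbb P[G>1]>0.15$. ∎
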